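# Competitive Client Selection for Federated Learning under Arbitrary Client Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Federated Learning (FL) with volatile clients, the server selects $k$ of $K$ clients in each of $T$ rounds and learns only afterwards which of them failed. The established bandit approach maximizes the number of returned updates under a fairness quota, which gives no guarantee for the trained model. We give such a guarantee on every failure sequence fixed in advance. Our scheme, FoCS, retries a shrinking random sample of the clients that have not answered, and it never estimates reliability.

We compare FoCS with all first-order algorithms that know the whole failure sequence and select clients from a fixed distribution, optionally with a quota schedule. For smooth non-convex losses with exact local gradients, its worst-case squared gradient norm is within a factor $O(\log^6(KT))$ of theirs. This requires $\zeta^2\le\delta\Delta$ and a resulting gradient norm of at most $\zeta$, where $\zeta$ and $\delta$ bound first- and second-order heterogeneity and $\Delta$ bounds the initial loss gap. The guarantee extends to arbitrary time-varying selection at a cost linear in a parameter that we call the spread, and this dependence is optimal up to logarithms. In contrast, uniform sampling and an exact maximizer of the bandit objective can both lose a factor $K/k$, up to logarithms.

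## I. Introduction

### A. Background

An FL server trains a model on data that stay with the clients. Bandwidth limits it to a small cohort per round, and a selected client may crash or miss the deadline. Huang, Lin, Shen, Li and Zomaya [1] modeled this volatility by an arbitrary binary sequence $x_{i,t}$, revealed only at the selected clients. They asked how to choose the selection probabilities and the local update so that the final model is as good as possible.

### B. Motivations

The authors of [1] replaced this question by a surrogate: maximize the number of returned updates while giving each client a minimum selection probability. They treated the surrogate as an adversarial bandit problem and left the joint optimization of selection and training to future work.

The original question is harder for three reasons. The value of an update depends on who else has answered recently. Failures may be correlated with the data, and an arbitrary sequence offers no success probabilities with which to remove the resulting bias. Finally, the best achievable error varies with the sequence, so a single worst-case rate says little.

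We therefore ask whether one online scheme can, on each failure sequence, train nearly as well as the best scheme tuned to that sequence.

### C. Contributions

All results concern equally weighted clients, exact local gradients, failure sequences fixed in advance, and the smooth non-convex class of Section IV.

- We propose Follow-up-based Client Selection (FoCS). Its worst-case squared gradient norm is within a factor $O\big(B\log^6(KT)(1+\zeta^2/(\delta\Delta))\big)$ of that of any algorithm of spread $B$ that knows the failures, provided the resulting bound is at most $\min\{\zeta^2,\delta\Delta\}$ (Theorem 1). A fixed distribution has $B=1$, and adding any quota schedule gives $B=2$.
- We exhibit a sequence on which uniform sampling and an exact maximizer of the surrogate lose a factor $K/k$ against FoCS, up to logarithms, whatever training method they use (Theorem 2).
- We show that every online scheme must lose a factor $B$, up to logarithms, already for $k=1$ and divisors $B\le\sqrt K$ of $K$ (Theorem 3).

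The proof does not compute the best error for a given sequence. It shows that a slow run of FoCS produces a certificate, from which we build an instance that is hard for the competing algorithm. To our knowledge, this is the first guarantee for the training objective against the best selection distribution in hindsight under arbitrary unobserved failures.

## II. Related Works

### A. Client Selection

E3CS [1] bounds regret in the number of returned updates. F3AST [2] learns participation rates that minimize a variance bound, but it observes the available clients and assumes Markov dynamics. Mohri et al. [3] optimize sampling when component costs are known and fixed.

### B. Arbitrary Availability

Non-convex guarantees have been obtained under bounded absence [4], balanced participation over windows [5], and independent availability with a lower bound on windowed averages [6]. These works take participation as given. Tyurin [7] proves tight time complexities under arbitrary computation speeds, with hard instances adapted to those speeds. In that model all workers may run at once, so there is no selection problem.

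### C. Optimal Rates and Lower Bounds

FoCS uses recursive gradient differences [8], arranged in a binary tree as in [9]. It also uses corrected local steps, which exploit second-order similarity [10], [11].

Our hard instance builds on the chain and radial map of Carmon et al. [12] and the smooth localization of Arjevani et al. [13]. Peng, Tang and Jia [14] obtained the tight finite-sum lower bound under individual smoothness by spreading each hidden direction over many components. We use that principle with a different construction, in which each link has its own owners and its own scale and resists local computation.

### D. Non-response and Scheduling

Subsampling non-respondents is due to Hansen and Hurwitz [15], and its multi-wave form to El-Badry [16]. Our contribution is the analysis of its running time on arbitrary failure sequences. Competitive ratios under unobserved adversarial channels have been studied for age of information [17], against a fully clairvoyant scheduler and with ratios polynomial in the number of users.

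## III. A Follow-up-based Aggregation Mechanism

We keep the deadline-based rounds of [1], in which late work is discarded. The difference is that one aggregation may span several rounds.

**Request.** The server fixes a request, such as a gradient at a given model. Initially every client is pending and has weight $1/K$.

**Thinning.** If too many clients are pending, the server keeps a random subset and transfers the weight of the others to it.

**Follow-up.** The server selects pending clients until the pending weight falls to $1/2$. It then thins again and continues to $1/4$, and so on.

**Aggregation.** When the pending weight is negligible for the target accuracy, the server takes the weighted mean of the answers.

An unreliable client that survives thinning thus receives repeated attempts and represents others like it. Higher accuracy requires deeper follow-up, in line with the empirical finding of [1] that fairness matters more late in training.

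## IV. Problem Formulation

### A. Basic Assumptions

There are $K\ge2$ clients, with losses $f_i:\mathbb R^d\to\mathbb R$ and average $F$. Fix positive numbers $L,\delta,\Delta,\zeta$ with $\delta\le2L$. The class $\mathcal F$ consists of all instances, in any dimension, satisfying:

- **(A1)** $\nabla F$ is $L$-Lipschitz and $F(0)-\inf F\le\Delta$.
- **(A2)** Each $\nabla f_i-\nabla F$ is $\delta$-Lipschitz.
- **(A3)** $\frac1K\sum_i\|\nabla f_i(\theta)-\nabla F(\theta)\|^2\le\zeta^2$ for all $\theta$.

**Failures.** The sequence $x\in\{0,1\}^{K\times T}$ is arbitrary and fixed in advance. Client $i$ is *available* in round $t$ if $x_{i,t}=1$.

**Algorithms.** In round $t$ the server draws a set $A_t$ of at most $k$ clients, from a distribution that may depend on the history. Each available client in $A_t$ evaluates $f_i$ and $\nabla f_i$ at adaptively chosen points and returns the results. The other clients return nothing and retain no work. The number of evaluations per round may have any finite bound independent of $d$. After round $T$ the server outputs $\hat\theta$.

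We write $C$ and $c$ for positive absolute constants that may change between uses, and set
$$\lambda=\lceil\log_2(100KT^3)\rceil .$$

### B. The Benchmark

Let $p_{i,t}$ be the conditional probability that $i\in A_t$, given everything before the draw.

**Definition 1 (Spread).** An algorithm has *spread* $B\ge1$ if $\sum_i\max_t p_{i,t}\le Bk$ along every history.

A fixed distribution has spread 1. The allocation of [1] with a fixed probability vector $q$,
$$p_{i,t}=\sigma_t+(k-K\sigma_t)q_i,\qquad 0\le\sigma_t\le k/K, \tag{1}$$
has spread 2 for every quota schedule $\sigma_t$, because $p_{i,t}\le k/K+kq_i$. Using $J$ different distributions gives spread $J$. Every algorithm has spread $K/k$.

**Definition 2 (Attainable accuracy).** An algorithm *attains* $\epsilon$ on $x$ if, on every instance in $\mathcal F$, it has $\|\nabla F(\hat\theta)\|\le\epsilon$ with probability at least $1/2$.

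A benchmark algorithm may use $x$ in designing its selection, local training and aggregation. The comparison is made separately for each $x$, between worst cases over $\mathcal F$. In particular, the data may be correlated with the failures.

## V. Solution and Algorithms

### A. Estimating a Mean by Follow-up

The procedure takes a request, a deviation bound $D\in(0,\infty]$ and an accuracy $\gamma>0$.

**Algorithm 1: FollowUp(request, $D$, $\gamma$)**

Set $U=\{1,\dots,K\}$ and $w=1/K$. For phases $l=0,1,2,\dots$:

1. Set $\phi=2^{-l}$, $\ \tilde h=\min\{\phi\zeta^2,\phi^2D^2\}/\gamma^2$, $\ h=\lceil\tilde h\rceil$ and $n=16\lambda h$.
2. *(Thinning)* If $|U|>n$, multiply $w$ by $|U|/n$ and replace $U$ by a uniformly random subset of size $n$.
3. While $w|U|>\phi/2$, spend one round sending the request to $\min\{k,|U|\}$ uniformly random members of $U$. Each client that answers leaves $U$, and its answer is recorded with weight $w$.
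4. If $h=1$ or $U=\emptyset$, stop and return the recorded answers and their weighted mean.

The recorded weights and the pending weight $w|U|$ always sum to 1. During a phase, $w|U|\le\phi$ and $w\ge1/K$. Hence every executed phase has $\phi\ge1/K$, and a call has at most $1+\log_2K\le\lambda$ phases. Every call takes at least one round, although a phase may take none.

**Claim 1.** *Suppose that client $i$ would answer $v_i$. Let $\bar v$ be the mean of all $K$ vectors and $e_i=v_i-\bar v$. If $\frac1K\sum_i\|e_i\|^2\le4\zeta^2$ and $\max_i\|e_i\|\le D$, then on any failure sequence that lets the call finish, its result $\hat v$ satisfies $\mathbb E\|\hat v-\bar v\|\le5\gamma$.*

*Proof.* Put $Q=w\sum_{i\in U}\|e_i\|^2$. Thinning preserves its conditional mean and answers decrease it, so $\mathbb EQ\le4\zeta^2$. Also $Q\le\phi D^2$ during a phase. Thus $\phi\,\mathbb EQ\le4\gamma^2h$ both before and after that phase's thinning step.

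Let $M$ be the weighted sum of $e_i$ over recorded and pending clients. It starts at 0 and changes only at thinning steps. Each change has conditional mean zero and conditional second moment at most $w|U|Q/n$. The expectation of this bound is at most $\gamma^2/(4\lambda)$. So $\mathbb E\|M\|\le\gamma/2$ at the end.

By Cauchy–Schwarz, the final pending part of $M$ has squared norm at most $w|U|Q$. It vanishes unless the call reaches the first phase with $h=1$, whose index is deterministic. Its expected norm is therefore at most $2\gamma$. The recorded weights sum to at least $1/2$, so $\mathbb E\|\hat v-\bar v\|\le2(\gamma/2+2\gamma)$. ∎

### B. Algorithm

FoCS knows $K,k,T,L,\delta,\Delta,\zeta$. It does not know $x$, the spread of its competitor, or the attainable accuracy.

**Algorithm 2: FoCS**

For stages $j=0,1,2,\dots$, set
$$S=4^j,\quad \epsilon_j=2^{-j}\sqrt{\delta\Delta},\quad \gamma=\epsilon_j/\lambda,\quad \eta=\epsilon_j/\delta,\quad E=\lceil L/\delta\rceil,\quad\theta_0=0 .$$
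Then, for $s=0,\dots,S-1$:

1. *(Gradient estimate)* If $s=0$, set $g_0=\mathrm{FollowUp}(\nabla f_i(0),\infty,\gamma)$. Otherwise let $r$ be the largest power of two dividing $s$, and set
$$g_s=g_{s-r}+\mathrm{FollowUp}\big(\nabla f_i(\theta_s)-\nabla f_i(\theta_{s-r}),\ r\epsilon_j,\ \gamma\big).$$
2. *(Local training)* Call FollowUp with $D=\gamma$, requesting $E$ steps from $\vartheta=\theta_s$ of
$$\vartheta\leftarrow\vartheta-\frac{\eta}{E}\frac{v}{\|v\|},\qquad v=g_s+\nabla f_i(\vartheta)-\nabla f_i(\theta_s),$$
with no move if $v=0$. Keep only the first answer, and let $\theta_{s+1}$ be its endpoint.

The result of a stage is uniform over the starting points of its $SE$ kept local steps. After round $T$, output the result of the last completed stage, or 0 if there is none.

### C. Theoretical Guarantee

**Theorem 1 (Competitive guarantee).** *There is an absolute constant $C_0$ such that the following holds for every failure sequence $x$ and every $B\ge1$. Put*
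$$\Gamma=C_0\,B\,\lambda^6\Big(1+\frac{\zeta^2}{\delta\Delta}\Big),$$
*and let $\epsilon>0$ satisfy $\Gamma\epsilon^2\le\min\{\zeta^2,\delta\Delta\}$. If some algorithm of spread $B$ attains $\epsilon$ on $x$, then on every instance in $\mathcal F$, with probability at least $0.9$, FoCS satisfies*
$$\|\nabla F(\hat\theta)\|^2\le\Gamma\epsilon^2 .$$

The same analysis gives an explicit rate when absences are bounded.

**Corollary 1.** *Suppose that client $i$ is available at least once in any $\tau_i$ consecutive rounds, where $\tau_1\ge\dots\ge\tau_K$ are unknown to FoCS. Put*
$$\tau^*=\max_{1\le m\le K}\ \frac mK\,\tau_m\Big(1+\frac{\sqrt m}{k}\Big).$$
*Then $\|\nabla F(\hat\theta)\|^2\le C\lambda^5(\delta\Delta+\zeta^2)\tau^*/T$ with probability at least $0.9$, provided this bound is at most $\delta\Delta$.*

Both proofs are in Appendix A.

*Remark.* Theorem 1 has no additive regret term and depends on $K$ only logarithmically. It therefore remains meaningful when $K>kT$, so that most clients are never contacted. It also allows clients to disappear permanently.

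*Remark.* In our hard instances every $f_i$ is $(\delta/2)$-smooth. Taking $\delta=2L$, Theorem 1 therefore also holds for the customary class in which (A2) is replaced by $L$-smoothness of each $f_i$.

## VI. Two Separating Examples

In this section $L=\delta=\Delta=\zeta=1$, $T=K^4$, and $K$ exceeds an absolute constant. The proofs are in Appendix B.

### A. The Cost of the Surrogate Objective

Let $k<K$. Client 1 is available exactly in the rounds divisible by $K^2$, and all other clients are always available. For any quota schedule, take (1) with $q$ uniform on clients $2,\dots,K$. This maximizes the surrogate $\sum_{i,t}p_{i,t}x_{i,t}$ of [1], since all probability above the quota goes to available clients. Like uniform sampling, it has $p_{1,t}\le k/K$.

**Theorem 2.** *On this sequence FoCS attains an accuracy with $\epsilon^2=C\lambda^5/K^3$. No algorithm that always has $p_{1,t}\le k/K$ attains the accuracy with $\epsilon^2=c/(\lambda kK^2)$.*

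The ratio is of order $K/(k\lambda^6)$, whatever local training and aggregation the second algorithm uses.

### B. The Cost of Spread

**Theorem 3.** *Let $k=1$, and let $B\le\sqrt K$ divide $K$. For every algorithm that is not given $x$, there is a sequence on which it does not attain the accuracy with $\epsilon^2=cB\sqrt K/(\lambda T)$, while some algorithm of spread $B$ attains the accuracy with $\epsilon^2=64\lambda^2\sqrt K/T$.*

The factor $B$ in Theorem 1 is thus necessary in this range, up to logarithms. In particular, a polylogarithmic ratio against unrestricted clairvoyant selection is impossible.

## VII. Conclusion and Future Prospect

Under the conditions of Theorem 1, a server can nearly match the best fixed selection distribution and training method without learning which clients are reliable. Following up a random sample of non-respondents suffices, on every failure sequence.

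We have not optimized the logarithmic exponent or run experiments. The factor $1+\zeta^2/(\delta\Delta)$ comes only from the first gradient estimate of each stage, and we have not shown that it is necessary. Noisy local gradients, convex losses, and failures that react to the server remain to be treated.

## References

[1] T. Huang, W. Lin, L. Shen, K. Li, A. Y. Zomaya, "Stochastic client selection for federated learning with volatile clients," arXiv:2011.08756.

[2] M. Ribero, H. Vikalo, G. de Veciana, "Federated learning under intermittent client availability and time-varying communication constraints," arXiv:2205.06730.

[3] C. Mohri, A. Globerson, H. Kaplan, T. Koren, Y. Mansour, "Cost-aware learning," arXiv:2604.28020.

[4] X. Gu, K. Huang, J. Zhang, L. Huang, "Fast federated learning in the presence of arbitrary device unavailability," NeurIPS, 2021.

[5] S. Wang, M. Ji, "A unified analysis of federated learning with arbitrary client participation," NeurIPS, 2022.

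[6] M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, L. Su, "Resilience beyond stationary client unavailability: Unlocking efficient and unbiased federated learning," arXiv:2609.04763.

[7] A. Tyurin, "Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics," ICLR, 2025.

[8] C. Fang, C. J. Li, Z. Lin, T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," NeurIPS, 2018.

[9] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah, "Faster rates of convergence to stationary points in differentially private optimization," ICML, 2023.

[10] T. Murata, T. Suzuki, "Bias-variance reduced local SGD for less heterogeneous federated learning," ICML, 2021.

[11] X. Jiang, A. Rodomanov, S. U. Stich, "Non-convex federated optimization under cost-aware client selection," arXiv:2512.05327.

[12] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, "Lower bounds for finding stationary points I," Math. Program., 2020.

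[13] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, B. Woodworth, "Lower bounds for non-convex stochastic optimization," Math. Program., 2023.

[14] Y. Peng, Z. Tang, W. Jia, "Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness," arXiv:2609.00045.

[15] M. H. Hansen, W. N. Hurwitz, "The problem of non-response in sample surveys," J. Amer. Statist. Assoc., 1946.

[16] M. A. El-Badry, "A sampling procedure for mailed questionnaires," J. Amer. Statist. Assoc., 1956.

[17] S. Banerjee, R. Bhattacharjee, A. Sinha, "Fundamental limits of age-of-information in stationary and non-stationary environments," arXiv:2001.05471.

## Appendix A. Proof of the Competitive Guarantee

### A. Preliminary Facts

**Fact 1.** *Every executed phase with $l\ge1$ has $\tilde h>1/4$. Every executed phase satisfies*
$$h/\phi\le\max\{1,4\zeta^2/\gamma^2\},\qquad \sqrt h/\phi\le\max\{1,2D/\gamma\}.$$

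Indeed, for $l\ge1$ the previous phase had $\tilde h>1$, and $\tilde h$ falls by at most a factor 4 per phase. So either $h\le4\tilde h$ or $h=\phi=1$.

**Fact 2.** *If $Z_t\in[0,1]$ are adapted and $\sum_t\mathbb E[Z_t\mid\text{past}]\le\mu$ always, then $\Pr(\sum_tZ_t\ge2\mu+\lambda)\le e^{-\lambda}$.*

This follows from Markov's inequality, since $e^z\le1+2z$ on $[0,1]$ makes $\exp\sum_t(Z_t-2\mathbb E[Z_t\mid\text{past}])$ a supermartingale.

For an interval $I$ of rounds, let $X_i(I)=\sum_{t\in I}x_{i,t}$, and let $I^-$ be $I$ without its last round.

**Definition 3 (Bottleneck).** Let $\phi\in[1/K,1]$ and let $h$ be a positive integer. A nonempty interval $I$ is a $(\phi,h)$-*bottleneck* if at least $K\phi/8$ clients satisfy
$$X_i(I^-)\le\frac\lambda k\min\{16\lambda h,K\phi\}. \tag{2}$$
Its *price* is $\sqrt h/\phi$.

This is a property of $x$ alone. With $b=\min\{h,\lceil K\phi/8\rceil\}$, inequality (2) implies
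$$X_i(I^-)\le16\lambda^2b/k. \tag{3}$$

### B. Upper Bound: Progress or a Certificate

For the analysis, make all clients available after round $T$, so that every stage eventually finishes.

**Claim 2.** *If $4^j\le T$, the result of stage $j$ has expected gradient norm at most $14\epsilon_j$.*

*Proof.* Since $\|\theta_s-\theta_{s-r}\|\le r\eta$, assumptions (A2) and (A3) make Claim 1 applicable to each gradient call, conditionally on its past. The vector $g_s$ is a sum of at most $1+\log_2S\le\lambda$ estimates whose targets telescope to $\nabla F(\theta_s)$. Hence $\mathbb E\|g_s-\nabla F(\theta_s)\|\le5\epsilon_j$.

Whichever client trains, (A2) shows that the error $e=v-\nabla F(\vartheta)$ of a local step has norm at most $\|g_s-\nabla F(\theta_s)\|+\delta\eta$. By (A1), the step decreases $F$ by at least
$$\frac\eta E\Big(\|\nabla F(\vartheta)\|-2\|e\|-\frac{L\eta}{2E}\Big).$$
Summing over the $SE$ steps bounds the expected average gradient norm by $\Delta/(S\eta)+12\epsilon_j+\epsilon_j/2\le14\epsilon_j$. ∎

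**Claim 3.** *With probability at least $0.98$, the following holds for every phase: its rounds within $\{1,\dots,T\}$, if any, form a bottleneck with that phase's parameters $(\phi,h)$.*

*Proof.* Put $\nu=\min\{16\lambda h,K\phi\}$, so that $|U|\le\nu$ in every round of the phase. We exclude two events.

*First event.* A pending client is passed over in a round with probability at most $e^{-k/\nu}$. It therefore stays pending through more than $\lambda\nu/k$ of its available rounds in a phase with probability at most $e^{-\lambda}$. A union bound over $K$ clients and at most $T$ phases of positive length gives probability at most $0.01$.

*Second event.* Condition on the start of a call, which fixes the parameters of its phases. Fix a phase $l$ and an interval $J\subseteq\{1,\dots,T\}$ for which
$$H=\{i:X_i(J)\le\lambda\nu/k\}$$
has fewer than $K\phi/8$ elements. Let $Y=|U\cap H|$ just after step 2 of that phase. We show that $\Pr(wY>\phi/2)\le2^{-\lambda}$.

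For any fixed set $V$ of $\lambda$ clients, $w^\lambda\mathbf 1\{V\subseteq U\}$ is a supermartingale, because thinning retains $V$ with probability at most $(n/|U|)^\lambda$. Summing over ordered tuples of distinct clients in $H$ gives
$$\mathbb E\big[w^\lambda Y(Y-1)\cdots(Y-\lambda+1)\big]\le(|H|/K)^\lambda\le(\phi/8)^\lambda. \tag{4}$$

If no thinning has occurred, then $wY\le|H|/K<\phi/2$. Otherwise let $(\phi',h')$ belong to the phase of the latest thinning. The ratio $\tilde h/\phi$ is nonincreasing in $l$, so Fact 1 gives $h'/\phi'\ge1/(4\phi)$; for $l=0$ this is immediate. Thus
$$\lambda w\le\frac{\phi'}{16h'}\le\frac\phi4 .$$
If $wY>\phi/2$, the product in (4) is then at least $(\phi/4)^\lambda$, and Markov's inequality gives the bound $2^{-\lambda}$. A union bound over $T$ calls, $K$ phases and $T^2$ intervals gives probability at most $0.01$.

Suppose neither event occurs, and let a phase occupy $I$ within $\{1,\dots,T\}$. At the start of the last round of $I$ we have $w|U|>\phi/2$. Since the first event did not occur, every member of $U$ satisfies (2). Since the second did not occur for $J=I^-$, at least $K\phi/8$ clients satisfy (2). ∎

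**Claim 4.** *Let $0<\bar\epsilon\le\sqrt{\delta\Delta}$. At least one of the following holds.*

*(i) On every instance, FoCS has $\|\nabla F(\hat\theta)\|\le\bar\epsilon$ with probability at least $0.9$.*

*(ii) The rounds $1,\dots,T$ can be partitioned into bottlenecks with*
$$\sum\frac{\sqrt h}{\phi}\le\frac{C\lambda^3(\delta\Delta+\zeta^2)}{\bar\epsilon^2},\qquad \max\frac h\phi\le\max\Big\{1,\frac{C\lambda^2\zeta^2}{\bar\epsilon^2}\Big\}.$$

*Proof.* Let $j^*$ be the first stage with $560\epsilon_{j^*}\le\bar\epsilon$. Then $\epsilon_{j^*}>\bar\epsilon/1120$. Using Fact 1, we bound the total price of the phases of stage $j$ that begin by round $T$.

- The initial call contributes at most $\lambda(1+4\lambda^2\zeta^2/\epsilon_j^2)$, since $\sqrt h\le h$.
- A difference call with parameter $r$ contributes at most $2\lambda^2r$. At most $\lambda$ values of $r$ occur, each at most $S/r$ times. These calls contribute at most $2\lambda^3S$.
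- Each of the at most $S$ training calls has one phase, of price 1.

Since $S=\delta\Delta/\epsilon_j^2$, the total is at most $4\lambda^3(\delta\Delta+\zeta^2)/\epsilon_j^2$. These bounds sum geometrically over $j\le j^*$.

Suppose that on some instance, some outcome in the event of Claim 3 leaves stage $j^*$ unfinished after round $T$. The phases of that outcome give the partition in (ii), with the second inequality supplied by Fact 1.

Otherwise, on every instance, with probability at least $0.98$ the output comes from a stage $j\ge j^*$ with $4^j\le T$. By Claim 2, the gradient norms of all these stages' results have expected sum at most $28\epsilon_{j^*}\le\bar\epsilon/20$. Markov's inequality gives (i). ∎

### C. Lower Bound: From a Certificate to a Hard Instance

A *link* consists of a number $\phi\in[1/K,1]$ and $b\ge1$ disjoint groups of clients, each of size at least $K\phi/(16b)$. Its price is $\sqrt b/\phi$.

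Given a list of links, we track any run as follows. Initially the first link is current. In each round, we mark every group of the current link that contains an answering client. Once more than half of its groups are marked, the link is *cleared*, and the next link is current from the following round.

A *reply rule* answers the clients' evaluations as a function of the history. It need not come from an instance.

**Claim 5.** *There is an absolute constant $C_1$ with the following property. Let a list of links and $\epsilon>0$ satisfy*
$$C_1\lambda\epsilon\max\sqrt{b/\phi}\le\zeta,\qquad C_1\lambda\epsilon^2\sum\sqrt b/\phi\le\delta\Delta. \tag{5}$$
*Suppose that under every reply rule, an algorithm clears the whole list by round $T$ with probability at most $1/4$. Then on some instance in $\mathcal F$ it has $\|\nabla F(\hat\theta)\|>\epsilon$ with probability at least $0.74$. The same holds if $x$ is random and independent of the algorithm's coins, with probabilities taken over both.*

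*Proof.* **Step 1: blocks.** Put $\ell_*=C'\lambda\epsilon/\delta$, with $C'$ chosen in Step 3. Give each link a length equal to $\ell_*$ times the least power of two that is at least its price.

A *separator* is a link with $\phi=1$ and two groups that split the clients as evenly as possible. Between consecutive links insert one or more separators, whose lengths move by factors of two from the first link's length to the second's. Append one separator with the last link's length.

Call the members of the extended list *blocks*. Block $m$ has length $\ell_m\ge\ell_*$, parameter $\phi_m$ and groups $O_{m,1},\dots,O_{m,b_m}$. By construction:

- adjacent lengths differ by a factor of at most 2;
- $\sqrt{b_m}/\phi_m\le2\ell_m/\ell_*$;
- $\sum_m\ell_m$ is at most $C\ell_*$ times the total price of the original list;
- at most $2\lambda$ distinct lengths occur, since prices lie in $[1,K^{3/2}]$.

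**Step 2: the functions.** Fix smooth functions with bounded first and second derivatives such that:

- $\psi$ is nondecreasing, $|\psi|\le1$, and $\psi(u)=u$ on $[-0.9,0.9]$;
- $\chi$ is nonincreasing, $\chi=0$ on $[-0.5,\infty)$, and $\chi'=-1$ on $(-\infty,-0.9]$;
- $G$ is nondecreasing, $G=0$ on $(-\infty,0.7]$, and $G=1$ on $[0.8,\infty)$.

Introduce one coordinate $z_{m,a}$ per group, *owned* by the members of $O_{m,a}$. Set $y_0=1$ and
$$u_{m,a}=\frac{\sqrt{b_m}\,z_{m,a}}{\ell_m},\qquad y_m=\frac1{b_m}\sum_a\psi(u_{m,a}),$$
$$\Phi(z)=10\epsilon\sum_m\ell_m\Big[-G(y_{m-1})(1+y_m)+\frac1{b_m}\sum_a\chi(u_{m,a})\Big].$$

We next add masks that hide each coordinate from its non-owners. Put
$$N_m=\sum_{m'\ge m}\ell_{m'}^2\,G(y_{m'}+0.1)^2,\qquad \Lambda_m=G\big(1-16N_m/\ell_m^2\big),$$
$$\xi_{i,m,a}=\frac{K\,\mathbf 1\{i\in O_{m,a}\}}{|O_{m,a}|},\qquad W_{i,m}=\frac1{\sqrt{b_m}}\sum_a(1-\xi_{i,m,a})\,\psi(z_{m,a}/\ell_m),$$
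$$\Phi_i(z)=\Phi(z)+10\epsilon\sum_m\ell_m\,G(y_{m-1})\,\Lambda_m\,W_{i,m}.$$
Each $\xi_{i,m,a}$ averages to 1 over $i$, so the $\Phi_i$ average to $\Phi$.

**Step 3: regularity.** Say that a function has *size* $\alpha$ at block $m$ if its value, gradient and Hessian have norms $O(\alpha)$, $O(\alpha/\ell_m)$ and $O(\alpha/\ell_m^2)$. Sizes multiply under products.

Direct differentiation shows that $y_m$ and $G(y_{m-1})$ have size 1. The summands of $N_m$ use disjoint coordinates, which gives $\|\nabla N_m\|\le C\sqrt{N_m}$ and $\|\nabla^2N_m\|\le C$. Since $\Lambda_m$ vanishes when $N_m\ge\ell_m^2/16$, it also has size 1.

The function $W_{i,m}$ has size $\alpha_{i,m}=\sqrt{b_m}+\max_a\xi_{i,m,a}/\sqrt{b_m}$. The lower bound on group sizes gives
$$\max_i\alpha_{i,m}\le\frac{17\sqrt{b_m}}{\phi_m},\qquad \Big(\frac1K\sum_i\alpha_{i,m}^2\Big)^{1/2}\le5\sqrt{\frac{b_m}{\phi_m}} .$$

Call block $m$ *active* at $z$ if $y_{m-1}\ge0.7$ and $N_m\le\ell_m^2/16$. The mask of an inactive block vanishes near $z$. If $m<m'$ are both active, then
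$$\ell_{m'}^2/4\le\ell_{m'-1}^2\le N_m\le\ell_m^2/16 .$$
Active blocks therefore have distinct lengths, and at most $2\lambda$ are active at any point.

Each summand of $\Phi$ involves only two adjacent blocks, so $\|\nabla^2\Phi\|\le C\epsilon/\ell_*$. Adding the active masks gives
$$\|\nabla^2\Phi_i\|\le\frac{C\lambda\epsilon}{\ell_*},\qquad \Big(\frac1K\sum_i\|\nabla\Phi_i-\nabla\Phi\|^2\Big)^{1/2}\le C\lambda\epsilon\max\sqrt{b/\phi}.$$
Also $\Phi(0)-\inf\Phi\le20\epsilon\sum_m\ell_m$.

Choose $C'$ so that the Hessian bound is at most $\delta/4$. For large $C_1$, condition (5) then makes the dissimilarity at most $\zeta$ and the gap at most $\Delta$. All gradient norms $\|\nabla\Phi_i\|$ are bounded by some finite $M$.

**Step 4: a large gradient.** Suppose that some $y_m<0.8$, and take the first such $m$. Then $G(y_{m-1})=1$. Let $J=\{a:u_{m,a}\le0.9\}$. From $y_m\ge0.9-1.9|J|/b_m$ we get $|J|>b_m/19$.

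The summand for block $m+1$, if present, is nonincreasing in $z_{m,a}$. Hence for $a\in J$,
$$\frac{\partial\Phi}{\partial z_{m,a}}\le-\frac{10\epsilon}{\sqrt{b_m}}\big(\psi'(u_{m,a})-\chi'(u_{m,a})\big)\le-\frac{10\epsilon}{\sqrt{b_m}} .$$
The unit vector $v$ with equal positive entries on these coordinates satisfies
$$\langle\nabla\Phi(z),v\rangle\le-2\epsilon,\qquad\langle z,v\rangle\le\ell_m. \tag{6}$$

**Step 5: hiding.** Call a set $V$ of coordinates a *view* of client $i$ if, for some block $m$, it consists of all earlier blocks and at most half of block $m$, including any coordinate of block $m$ that $i$ owns. Put $\beta=0.05\,\ell_*/\sqrt K$.

On the region where all coordinates outside $V$ have magnitude below $\beta$, the function $\Phi_i$ does not depend on those coordinates. To see this, note that $y_{m'}<0.6$ there for all $m'\ge m$. Thus all terms of later blocks vanish, $\Lambda_m=1$, and the earlier $\Lambda$'s depend only on blocks before $m$. A coordinate $z_{m,a}\notin V$ has $\chi(u_{m,a})=0$ and enters $\Phi$ only through
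$$-10\epsilon\,G(y_{m-1})\,z_{m,a}/\sqrt{b_m}.$$
Since $\xi_{i,m,a}=0$, the mask cancels this term exactly.

**Step 6: embedding.** Let $\iota$ be an injection of the chain coordinates into $\{1,\dots,d\}$, and let $R$ be large. Rescaling fixed smooth radial profiles gives:

- a 1-Lipschitz map $\rho:\mathbb R^d\to\mathbb R^d$ that is the identity on $\|\theta\|\le2R$, has $\|\rho\|\le3R$, and has second derivative $O(1/R)$;
- a radially nondecreasing function $P$ that vanishes on $\|\theta\|\le R$, has $\|\nabla P\|\le M+2\epsilon$ with equality for $\|\theta\|\ge2R$, and has Hessian $O((M+\epsilon)/R)$.

Let $z(\theta)$ consist of the entries of $\rho(\theta)$ at the positions given by $\iota$, and define
$$f_i(\theta)=\Phi_i(z(\theta))+P(\theta).$$
For $R$ large, independently of $d$, each $f_i$ is $(\delta/2)$-smooth. The dissimilarity and gap bounds are preserved, so the instance lies in $\mathcal F$.

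If $\|\theta\|\ge2R$, then $\|\nabla F(\theta)\|\ge2\epsilon$. If $\|\theta\|<2R$ and some $y_m<0.8$, then (6) gives
$$\langle\nabla F(\theta),v\rangle\le-2\epsilon+(M+2\epsilon)\max_m\ell_m/R<-\epsilon$$
for large $R$. So $\|\nabla F(\theta)\|>\epsilon$ whenever the last block's coordinates have magnitude below $\beta$.

**Step 7: arbitrary algorithms.** Choose $\iota$ uniformly at random. At the start of a round, call a coordinate *public* if it lies in a block before the current original link, or belongs to a marked group of that link.

An answering client *sees* the public coordinates and any coordinate it owns in the current link. If it then sees more than half of that link, it also sees the rest of the link and its own coordinate in the next separator. In either case it sees a view, and everything it sees is public in the next round. Once the list is cleared, everything is public.

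Consider the ideal run in which each evaluation of $f_i$ is answered with the unseen coordinates of $z$ set to zero. For fixed $\iota$ this is a reply rule, so the ideal run clears the list with probability at most $1/4$.

Each query in the ideal run is determined by $x$, the algorithm's coins, and the positions of the coordinates its client sees. Conditionally on these, the unseen positions are uniform among the unused ones. The same holds for the output, with the public coordinates as the seen set.

At most $9R^2/\beta^2$ entries of $\rho(\theta)$ have magnitude at least $\beta$. The numbers of queries and of chain coordinates do not depend on $d$. For large $d$, a union bound therefore shows that, with probability at least $0.99$, all unseen coordinates of all queries and of the output have magnitude below $\beta$.

On this event the real and ideal runs coincide, by Step 5. If moreover the list is not cleared, the last block is not public, and Step 6 gives $\|\nabla F(\hat\theta)\|>\epsilon$. This has probability at least $0.74$ for random $\iota$, and hence for some fixed $\iota$. ∎

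**Claim 6.** *There is an absolute constant $C_2$ with the following property. If the rounds $1,\dots,T$ can be partitioned into bottlenecks with*
$$C_2\lambda\epsilon\max\sqrt{h/\phi}\le\zeta,\qquad C_2B\lambda^3\epsilon^2\sum\sqrt h/\phi\le\delta\Delta, \tag{7}$$
*then no algorithm of spread $B$ attains $\epsilon$ on $x$.*

*Proof.* For each bottleneck $I$, take $N=\lceil K\phi/8\rceil$ clients satisfying (2). From them form $b=\min\{h,N\}$ disjoint groups of size $\lfloor N/b\rfloor\ge K\phi/(16b)$. This is a link. List $\lceil66B\lambda^2\rceil$ copies of it, taking the bottlenecks in time order. For large $C_2$, condition (7) implies (5).

Fix a reply rule. For $t\in I$, let $Y_t$ count the answering members of these groups, and put $Z_t=\min\{1,Y_t/b\}$. By (3) and the definition of spread, summing over those members,
$$\sum_{t\in I^-}\mathbb E[Z_t\mid\text{past}]\le\frac1b\sum_i X_i(I^-)\max_tp_{i,t}\le16B\lambda^2 .$$
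By Fact 2, with probability at least $1-Te^{-\lambda}\ge0.99$, every bottleneck has
$$\sum_{t\in I}Z_t<32B\lambda^2+\lambda+1\le33B\lambda^2 .$$

Different copies are current in disjoint sets of rounds. Clearing one copy entirely within $I$ requires its rounds to contribute more than $1/2$ to this sum. So the copies for $I$ cannot all be cleared using only rounds of $I$.

It follows by induction over the bottlenecks that no copy for $I$ is current before $I$ begins, and that its last copy is uncleared when $I$ ends. In particular the list is not cleared by round $T$, and Claim 5 applies. ∎

### D. Combining the Bounds

*Proof of Theorem 1.* Apply Claim 4 with $\bar\epsilon=\sqrt\Gamma\,\epsilon$, and suppose that alternative (ii) holds. Since $\bar\epsilon\le\zeta$, the two left-hand sides in (7) are at most
$$\frac{C\lambda^2\zeta}{\sqrt\Gamma}\qquad\text{and}\qquad\frac{CB\lambda^6(\delta\Delta+\zeta^2)}{\Gamma}=\frac{C\,\delta\Delta}{C_0}.$$
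For large $C_0$ both inequalities in (7) hold, and Claim 6 contradicts the hypothesis. Hence alternative (i) holds. ∎

*Proof of Corollary 1.* Consider a $(\phi,h)$-bottleneck $I$, and put $m=\lceil K\phi/8\rceil$. At least $m$ clients satisfy (3), so one of them has $\tau_i\le\tau_m$. Since $b\le\sqrt{hm}$ and $\phi\le8m/K$,
$$|I|\le\tau_m\Big(1+\frac{16\lambda^2\sqrt{hm}}k\Big)\le128\lambda^2\tau^*\,\frac{\sqrt h}\phi .$$
Alternative (ii) of Claim 4 would thus give $T\le C\lambda^5\tau^*(\delta\Delta+\zeta^2)/\bar\epsilon^2$. This is false when $\bar\epsilon^2$ equals the stated bound with a large enough constant. ∎

## Appendix B. Proofs for the Examples

*Proof of Theorem 2.* Here $\tau_1=K^2$ and $\tau_i=1$ for $i\ge2$, so $\tau^*\le2K$. Corollary 1 gives the bound for FoCS.

For the lower bound, take $4kK$ copies of the link with $\phi=1/K$ and the single group $\{1\}$. Client 1 is available in $K^2$ rounds, so it answers at most $kK$ times in expectation. The list is therefore cleared with probability at most $1/4$. Its total price is $4kK^2$, and (5) holds for $\epsilon^2=c/(\lambda kK^2)$ and large $K$. Apply Claim 5. ∎

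*Proof of Theorem 3.* Split the clients into $B$ equal classes. In each round, independently, make one uniformly random class available. Call $x$ *regular* if every class is available in every interval of $B\lambda$ rounds. This has probability at least $1-TBe^{-\lambda}\ge0.99$.

*The online algorithm.* Under any reply rule it receives at most $T/B$ answers in expectation. Take $8T/(BK)$ copies of the link with $\phi=1$ and $K$ singleton groups. Clearing them requires more than $4T/B$ answers, which has probability at most $1/4$.

Each copy has price $\sqrt K$, so (5) holds for $\epsilon^2=cB\sqrt K/(\lambda T)$ and large $K$. By Claim 5 the algorithm fails on some instance with probability at least $0.74$. Hence, for some regular $x$, it fails with probability greater than $1/2$.

*The benchmark.* Given a regular $x$, select a uniformly random member of the available class in each round. Then $p_{i,t}\le B/K$, so the spread is $B$.

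In $K\lambda^2$ rounds this collects every client's gradient at a given point, except with probability $Ke^{-\lambda}$. In $B\lambda$ rounds it collects an independent uniform sample from each class. By (A2), averaging their gradient differences estimates $\nabla F(\theta)-\nabla F(\theta')$ without bias and with variance at most $\|\theta-\theta'\|^2/B$.

Following [8], compute $g_s$ exactly every $K/B$ steps, and update it by these differences in between. Use the steps $\theta_{s+1}=\theta_s-\eta g_s$ with $\eta=B/(2\sqrt K)\le1/2$. We analyze the run in which every exact computation succeeds, which agrees with the real run with probability at least $0.99$.

The errors $e_s=g_s-\nabla F(\theta_s)$ form a martingale between exact computations. Therefore
$$\sum_s\mathbb E\|e_s\|^2\le\frac{K\eta^2}{B^2}\sum_s\mathbb E\|g_s\|^2=\frac14\sum_s\mathbb E\|g_s\|^2 .$$
Smoothness gives
$$F(\theta_{s+1})\le F(\theta_s)-\frac\eta2\|\nabla F(\theta_s)\|^2+\frac\eta2\|e_s\|^2-\frac\eta4\|g_s\|^2 .$$

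Every $K/B$ steps take at most $2K\lambda^2$ rounds, so $S\ge T/(4B\lambda^2)$ steps are completed. A uniformly random iterate then has expected squared gradient norm at most $2/(\eta S)\le16\lambda^2\sqrt K/T$. By Markov's inequality, the real run attains the stated accuracy with probability at least $0.74$. ∎
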